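# Which Kernels Permit Derivative-Based Boundary Bias Reduction of Every Order?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Boundary bias in density estimation can be reduced by combining a kernel with its derivatives, provided a matrix of incomplete moments is invertible. We ask which smooth, rapidly decreasing kernels allow this at every order. No such kernel with support $[-1,1]$ does. Among symmetric kernels with tails lighter than every exponential, only the Gaussian does. With no further condition on the tails, a symmetric kernel and all its translates allow it if and only if the kernel is a Pólya frequency function. Kernels may take negative values throughout.

## 1. Introduction

Many corrections for the boundary bias of kernel estimators are linear combinations of a few functions, with weights chosen to restore the moment conditions that the boundary destroys. Gasser and Müller (1979) use polynomial multiples of a kernel, Rice (1984) uses two window widths, and Jones (1993) considers a kernel and its first derivative. Bearse and Rilstone (2009) carry the last idea to arbitrary order, estimating the density and its derivatives together.

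The weights solve a linear system. For polynomial multiples of a nonnegative kernel, its matrix is a Gram matrix and hence invertible. Derivatives offer no such guarantee, and Bearse and Rilstone take invertibility as an assumption. We know of no earlier study of when one kernel can satisfy it at every order. We show that this requirement is very restrictive.

The setting is as follows. A *kernel* is a real, infinitely differentiable $K$ with $\int K=1$ that decreases, with all its derivatives, faster than any power. It is *light-tailed* if $K(w)=O(e^{-A|w|})$ for every $A$. Write $g^{[s-1]}=(g,\dots,g^{(s-1)})^T$ and $\Gamma_s=\mathrm{Diag}(\gamma,\dots,\gamma^s)$, where $\gamma$ is the window width. Given an i.i.d. sample $Y_1,\dots,Y_N$ from a density $f$ on $[0,\infty)$, the estimator is

$$\tilde f^{[s-1]}(y)=\Gamma_s^{-1}Q_s(y/\gamma)^{-1}\frac1N\sum_{i=1}^N K^{[s-1]}\Big(\frac{y-Y_i}{\gamma}\Big),\tag{1.1}$$

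$$Q_s(q)=\Big[\int_{-\infty}^qK^{(j)}(w)\frac{(-w)^k}{k!}\,dw\Big]_{j,k=0}^{s-1}.\tag{1.2}$$

We say that $K$ *corrects to every order* if $Q_s(q)$ is nonsingular for all $s\ge1$ and $q\ge0$.

The second order case suggests what to expect. With $F(q)=\int_{-\infty}^qK$,

$$\det Q_2(q)=F(q)^2-K(q)\int_{-\infty}^qF(w)\,dw,$$

so invertibility is a log-concavity condition on the twice integrated kernel. The higher order analogue of log-concavity is total positivity. A density is a *Pólya frequency* (PF) function if $\det[K(x_i-y_j)]\ge0$ for all $n$, all $x_1<\dots<x_n$ and all $y_1<\dots<y_n$. We prove the following.

- Every symmetric PF kernel corrects to every order (Proposition 1).
- A kernel with support $[-1,1]$ fails at infinitely many orders (Proposition 2).
- A symmetric light-tailed kernel corrects to every order if and only if it is Gaussian (Proposition 3).
- All translates of a symmetric kernel correct to every order if and only if it is PF (Proposition 4).

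The closest earlier results are characterizations of PF functions. Schoenberg (1950) shows that they are the densities whose convolutions never increase the number of sign changes. They are also the weights for which a certain eigenvalue density, the integrand of (2.4) below, is nonnegative in every dimension (Olshanski and Vershik, 1996; Förster, Kieburg and Kösters, 2021, Theorem 2.9). Proposition 1 follows quickly from this theory. The converses do not, because their hypothesis concerns only one family of integrals of that density. Indeed, Remark 2 shows that the converse in Proposition 4 is false without symmetry.

Section 2 contains the results and proofs. Section 3 gives examples, including a singularity in the simulation design of Bearse and Rilstone. Section 4 states what remains open.

## 2. Existence and asymptotic properties

We first fix notation. Let $D$ denote differentiation and $W$ the Wronskian. Put

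$$(K\star g)(x)=\int_0^\infty K(x-y)g(y)\,dy,\qquad u_k=K\star\frac{y^k}{k!},\qquad M(z)=\int K(w)e^{zw}dw.$$

Replacing $(-w)^k$ by $(q-w)^k$ in (1.2) is a unit triangular column operation. Therefore

$$T_s(q):=\det Q_s(q)=W(u_0,\dots,u_{s-1})(q).\tag{2.1}$$

Integration by parts shows that $Q_s(\infty)$ is unit triangular, so $T_s(q)\to1$ as $q\to\infty$. In particular, $T_s$ is positive on any right half-line where it has no zero.

For light-tailed $K$, the following function is entire in $z$:

$$\Psi(x,z):=(K\star e^{-zy})(x)=\sum_{k\ge0}(-z)^ku_k(x)=M(z)e^{-zx}-\int_0^\infty K(x+y)e^{zy}dy.\tag{2.2}$$

A function has at least $n$ sign changes if it takes nonzero values of alternating sign at $n+1$ increasing points. Upper bounds on sign changes pass to pointwise limits. We use these classical facts.

**(A)** Let $W_k=W(h_1,\dots,h_k)$ on an interval. If $W_n\neq0$ and $Lh=W(h_1,\dots,h_n,h)/W_n$, then
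$$W(Lg_1,\dots,Lg_k)=W(h_1,\dots,h_n,g_1,\dots,g_k)/W_n.$$
If $W_1,\dots,W_n>0$, then $\det[h_j(x_i)]>0$ for $x_1<\dots<x_n$, so a nontrivial combination of the $h_j$ has at most $n-1$ zeros. In that case $L$ is a product of $n$ operators $h\mapsto g\,(h/g)'$ with $g>0$ (Karlin and Studden, 1966, Chapter XI).

**(B)** If every member of an $n$-dimensional space of continuous functions on a compact interval has at most $n-1$ sign changes, then for any basis the determinants $\det[h_j(x_i)]$, $x_1<\dots<x_n$, do not take both signs (Jones and Karlovitz, 1970).

**(C)** Let $h\not\equiv0$ be continuous, of polynomial growth, with at most $n$ sign changes. Its convolution with an exponential density has at most $n$ sign changes. Its convolution with a Gaussian density has at most $n$ real zeros, counting multiplicity (Karlin, 1968, Chapter 5).

**(D)** For a PF density, $1/M$ extends to an entire function. A symmetric density is PF if and only if
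$$M(z)=e^{\sigma^2z^2/2}\prod_i(1-a_i^2z^2)^{-1}$$
near the imaginary axis, with $\sigma,a_i$ real and $0<\sigma^2+\sum a_i^2<\infty$ (Schoenberg, 1951).

**(E)** If all derivatives of $h$ are bounded on $[0,\infty)$ and $h(x)=O(e^{-ax})$, then they are all $O(e^{-bx})$ for $0<b<a$. This follows from the Landau–Kolmogorov inequality $\|h^{(j)}\|_\infty\le C_n\|h\|_\infty^{1-j/n}\|h^{(n)}\|_\infty^{j/n}$ on $[x,\infty)$.

Finally, for smooth $\Phi(x,t)$, let $\Delta_n=\det[\partial_x^j(-\partial_t)^k\Phi]_{j,k=0}^{n-1}$ and $\Delta_0=1$. Jacobi's determinant identity gives, wherever $\Delta_n\ne0$,

$$\partial_x\partial_t\log|\Delta_n|=-\Delta_{n+1}\Delta_{n-1}/\Delta_n^2.\tag{2.3}$$

**Proposition 1.** *Suppose that $K$ is a symmetric PF kernel. Then every $T_s$ is positive and nondecreasing on $\mathbb R$, and $Q_s(q)^{-1}$ is bounded on $q\ge0$. If $f$ and its first $s$ derivatives are bounded on $[0,\infty)$, then for $0\le j<s$, uniformly in $y\ge0$,*

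$$\mathcal E[\tilde f^{(j)}(y)]-f^{(j)}(y)=O(\gamma^{s-j}),\qquad \mathrm{Var}[\tilde f^{(j)}(y)]=O\big((N\gamma^{2j+1})^{-1}\big).$$

**Proof:** By Andréief's formula,

$$T_s(q)=\int_{w_1<\dots<w_s\le q}\det[(-D)^jK(w_i)]\,\det[w_i^k/k!]\,dw.\tag{2.4}$$

The second determinant is positive. The first is a positive multiple of the limit of $\det[K(w_i-y_j)]/\prod_{j<k}(y_k-y_j)$ as the $y_j$ tend to zero, so it is nonnegative. Thus $T_s$ is nonnegative and nondecreasing.

If $T_s(q)=0$, then $p(D)K=0$ on $(-\infty,q]$ for some polynomial $p\neq0$. By symmetry $p(D)p(-D)K$ has compact support, so $p(z)p(-z)M(z)$ is entire of exponential type. In (D), this forces $\sigma=0$ and only finitely many $a_i\ne0$. Then $M$ is rational, which contradicts its rapid decrease on the imaginary axis.

Hence $T_s(q)\ge T_s(0)>0$ for $q\ge0$. The entries of $Q_s$ are bounded, so $Q_s^{-1}$ is bounded there. By Taylor's theorem, each summand in (1.1) has mean $Q_s(y/\gamma)\Gamma_sf^{[s-1]}(y)+O(\gamma^{s+1})$. Its second moments are $O(\gamma)$. Both estimates follow. QED

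We now turn to the converses. The method is to construct a combination of the $u_k$ that has almost all its permitted sign changes far to the right, which leaves few for any bounded interval.

**Proposition 2.** *Suppose that $K$ is a light-tailed kernel and that $M$ has a zero in $\mathbb C\setminus(0,\infty)$. This is so whenever $K$ has compact support. If $K\not\equiv0$ on $[c,\infty)$, then for infinitely many $s$ there is a $q\ge c$ at which $Q_s(q)$ is singular.*

**Proof:** If $K$ has compact support, $M$ has exponential type. Were all its zeros positive, Hadamard's factorization would give $|M(\mathrm it)|\ge1$ for real $t$, contrary to the Riemann–Lebesgue lemma. This proves the second sentence.

Suppose now that $T_s\neq0$ on $[c,\infty)$ for all $s\ge n$, and put $Lh=W(u_0,\dots,u_{n-1},h)/T_n$. By (A), for $k\ge n$,

$$v\in\mathrm{span}(u_0,\dots,u_k)\ \Longrightarrow\ Lv\text{ has at most }k-n\text{ sign changes on }[c,\infty).\tag{2.5}$$

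We construct a $v$ that violates this.

*Step 1: the construction.* Among the zeros of $M$ outside $(0,\infty)$ with least modulus, let $z_0$ have the largest real part. Let $b_1,\dots,b_r$, $r\ge0$, be the positive zeros not exceeding $|z_0|$, repeated by multiplicity. Change variable to $\omega=1-e^{-\delta z}$, with inverse $\zeta=\zeta(\omega)=-\delta^{-1}\log(1-\omega)$. On bounded sets,
$$|\omega|=\delta|z|\big(1-\tfrac12\delta\,\mathrm{Re}\,z+O(\delta^2)\big).$$
We can therefore fix a small $\delta>0$ and a $\rho<1$ such that the only zeros of $M(\zeta)$ in $|\omega|\le\rho$ are the images $\beta_l,\omega_0,\bar\omega_0$ of $b_l,z_0,\bar z_0$, and $0<\beta_l<|\omega_0|<\rho$. Let $B=\max_{|\omega|\le\rho}|\zeta|$.

Choose $a=a_m\to\infty$ with $a=o(m)$ and

$$\sup_{x\ge a-\delta}\int_0^\infty|K(x+y)|e^{By}dy=O(e^{-Am})\quad\text{for every }A.\tag{2.6}$$

Since $K$ is light-tailed, it suffices that $a/m\to0$ slowly enough. Increasing $a$ by a bounded amount preserves these properties.

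Write $[\omega^k]$ for a Taylor coefficient at zero. For a real polynomial $P$ of degree at most $r$, define

$$V_m[P](x)=[\omega^{m+r}]\ \frac{P(\omega)e^{a\zeta}\Psi(x,\zeta)}{M(\zeta)}.$$

By (2.2), $V_m[P]\in\mathrm{span}(u_0,\dots,u_{m+r})$. Put $P_*(\omega)=\prod_l(1-\omega/\beta_l)$.

*Step 2: distant sign changes.* Let $P_m\to P_*$ be any sequence of such polynomials, and put

$$p_k(x)=[\omega^k]e^{(a-x)\zeta}=\frac1{k!}\prod_{j=0}^{k-1}\Big(j+\frac{a-x}\delta\Big).$$

By (2.2), (2.6) and Cauchy's estimate on a fixed small circle, for every $A$ and uniformly in $x\ge a-\delta$,

$$V_m[P_m](x)=\sum_{j=0}^r([\omega^j]P_m)\,p_{m+r-j}(x)+O(e^{-Am}).$$

Let $\xi_i=a+(i-\frac12)\delta$ for $0\le i\le m$. Then
$$(-1)^ip_m(\xi_i)\ge 2^{-m}\,i!\,(m-i)!/m!\ge4^{-m},$$
and $p_{k+1}(\xi_i)/p_k(\xi_i)=1-i/m+O(1/m)$ for $m\le k<m+r$. Thus, uniformly in $i$,

$$\frac{V_m[P_m](\xi_i)}{p_m(\xi_i)}=\prod_{l=1}^r\Big(1-\frac im-\frac1{\beta_l}\Big)+o(1).$$

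Since $\beta_l<1$, the sign of $V_m[P_m](\xi_i)$ is $(-1)^{r+i}$ for large $m$.

For large $m$ we also have $T_1,\dots,T_n>0$ on $[\xi_0,\infty)$, so $L$ factors there as in (A). Apply the mean value theorem $n$ times. This gives $m-n+1$ points beyond $\xi_0$ at which $LV_m[P_m]$ alternates in sign, starting with $(-1)^{r+n}$.

*Step 3: limits on bounded intervals.* Express $V_m$ as a Cauchy integral and move the contour to $|\omega|=\rho$, which contributes $O(\rho^{-m}e^{Ba})$. All estimates in this step hold locally uniformly in $x$, also after differentiation in $x$.

Let $\mu$ be the multiplicity of $z_0$. In the residue at $\omega_0$, a derivative of $\omega^{-m}$ produces a factor of order $m$. Any other derivative produces a factor $O(a)=o(m)$. For $P=P_*$, the residue is therefore a nonzero constant times
$$m^{\mu-1}\omega_0^{-m}e^{az_0}\big(\Psi(x,z_0)+o(1)\big),$$
and there are no poles at the $\beta_l$. Hence

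$$V_m[P_*]=\Lambda_m\big(\mathrm{Re}[e^{\mathrm i\theta_m}\Psi(\cdot,z_0)]+o(1)\big),\tag{2.7}$$

where $\Lambda_m=|\omega_0|^{-m}e^{o(m)}>0$ and $\theta_m=\text{const}-m\arg\omega_0+a\,\mathrm{Im}\,z_0$. If $z_0$ is not real, a bounded increase of $a$ gives $e^{\mathrm i\theta_m}$ any desired value. If $z_0<0$, then $\omega_0<0$ and $e^{\mathrm i\theta_m}$ alternates between $1$ and $-1$.

Let $\mathcal H$ be the real span of the $r$ functions $\partial_z^j\Psi(\cdot,b)$, where $b$ is one of the $b_l$ and $j$ is less than its multiplicity. Any $h\in\mathcal H$ is minus the sum of the residues of $\eta(\omega)\Psi(\cdot,\zeta)/M(\zeta)$ at the distinct $\beta_l$, for a suitable real polynomial $\eta$.

Let $R_m$, of degree less than $r$, be the Hermite interpolant of $\Lambda_m\eta(\omega)\omega^{m+r+1}e^{-a\zeta}$ at $\beta_1,\dots,\beta_r$. Then $R_m\to0$ because $\beta_l<|\omega_0|$. In $V_m[R_m]$, the poles $\beta_l$ contribute exactly $\Lambda_mh$ and the rest is $o(\Lambda_m)$. Thus

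$$V_m[R_m]=\Lambda_m(h+o(1)).\tag{2.8}$$

*Step 4: one sign change too many.* We claim that the images under $L$ of $\Psi(\cdot,z_0)$ and the $r$ generators of $\mathcal H$ are linearly independent over $\mathbb C$ on $[c,\infty)$.

A nontrivial combination of these $r+1$ functions is $K\star g$ for an exponential polynomial $g\ne0$. By (2.2) it tends to zero at $+\infty$. If $L$ annihilates it, then it lies in $\mathrm{span}(u_0,\dots,u_{n-1})$ on $[c,\infty)$. As $u_k\sim x^k/k!$, it must vanish there.

Now take a polynomial $\chi\ne0$ with $\chi(D)g=0$. Integration by parts gives $\chi(D)(K\star g)=p(D)K$, where $p\neq0$ is $\chi$ times the Laplace transform of $g$. So $K$ is an exponential polynomial on $[c,\infty)$. Being light-tailed, it vanishes there, contrary to hypothesis. This proves the claim.

Taking $\psi$ to be the real or the imaginary part of $\Psi(\cdot,z_0)$, we obtain a space $L(\mathbb R\psi+\mathcal H)$ of dimension $r+1$ on $[c,\infty)$. It interpolates arbitrary values at some points $c\le x_0<\dots<x_r$. Choose $\alpha\psi+h$ so that $L(\alpha\psi+h)(x_i)$ has sign $(-1)^{n+i+1}$. After perturbing and rescaling, we may take $\alpha=\pm1$.

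By (2.7) and (2.8), with suitable $a$ and along a subsequence,
$$V_m[P_*+R_m]/\Lambda_m\to\alpha\psi+h.$$
Together with Step 2, this shows that $LV_m[P_*+R_m]$ alternates in sign at $(r+1)+(m-n+1)$ points. That contradicts (2.5) with $k=m+r$. QED

The two characterizations need two lemmas. The first is a form of a standard criterion (Karlin, 1968, Chapter 2). Put
$$\tau_n[K]=W\big(K,-K',\dots,(-D)^{n-1}K\big),\qquad\tau_0=1.$$

**Lemma 1.** *If $K$ is a kernel and no $\tau_n[K]$ has a real zero, then $K$ is PF.*

**Proof:** By (2.3) with $\Phi=K(x+t)$, we have $(\log|\tau_n|)''=-\tau_{n+1}\tau_{n-1}/\tau_n^2$, which has constant sign. The sign is negative because $\log|\tau_n|\to-\infty$ at both ends. Since $\tau_0,\tau_1>0$, all $\tau_n$ are positive.

By (A), $\det[(-D)^jK(x_i-y)]>0$ for increasing $x_i$. These are the Wronskians in $y$ of the functions $K(x_i-y)$. A second use of (A) gives $\det[K(x_i-y_j)]>0$. QED

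The second lemma shows that a bound on sign changes survives exponential tilting. Let $I$ be $[0,\infty)$ or $\mathbb R$. For a kernel $G$, an integer $d\ge0$ and $t\ge0$, say that $C(G,d,t)$ holds on $I$ if

$$G\star(y^de^{-ty}P)\text{ has at most }\deg P\text{ sign changes on }I\text{ for every real polynomial }P\ne0.$$

**Lemma 2.** *Let $0\le t_0<\lambda\le\infty$. Suppose that, for each $t\in[t_0,\lambda)$, the function $G(w)e^{tw}$ decays exponentially at both ends and has nonzero integral. Then $C(G,d,t_0)$ implies $C(G,d,t)$ for all finite $t\in[t_0,\lambda]$.*

**Proof:** The set of $t$ with the property is closed. It therefore suffices to pass from a given $t<\lambda$ to $t+\varepsilon$ for all small $\varepsilon>0$.

Let $k(w)$ be $G(w)e^{tw}$ divided by its integral. Then $G\star(e^{-ty}g)$ is a constant multiple of $e^{-tx}(k\star g)$. Take $\varepsilon$ so small that

$$\int|k(w)|\,(e^{5\varepsilon|w|}-1)\,dw<1.\tag{2.9}$$

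Fix $P$ and put

$$R(y)=y^dP(y)1[y>0],\qquad \ell=\frac1\varepsilon\sum_{j=1}^m\frac1j,\qquad \Pi_m(y)=\prod_{j=1}^m\Big(1-\frac y{j\ell}\Big).$$

As $m\to\infty$, the spacing $\ell$ of the zeros tends to infinity. Also $\Pi_m(y)\to e^{-\varepsilon y}$, with $|\Pi_m(y)|\le e^{\varepsilon|y|}$.

At the points $x_i=(i+\frac12)\ell$, $0\le i\le m$, we have $\sum_j|j\ell-x_i|^{-1}\le4\varepsilon$. Hence

$$\big|\Pi_m(x_i-w)/\Pi_m(x_i)-1\big|\le e^{4\varepsilon|w|}-1.$$

As $x\to\infty$, the ratio $R(x-w)/R(x)$ tends to one and is bounded by a fixed polynomial in $|w|$. So, uniformly in $i$,

$$\frac{(k\star(R\Pi_m))(x_i)}{R(x_i)\Pi_m(x_i)}=\int k(w)\frac{\Pi_m(x_i-w)}{\Pi_m(x_i)}\,dw+o(1).$$

By (2.9) this is positive for large $m$. Thus $k\star(R\Pi_m)$ has at least $m$ sign changes on $[\ell/2,\infty)$. By $C(G,d,t)$ it has at most $m+\deg P$ on $I$, and so at most $\deg P$ on the part of $I$ left of $\ell/2$. Let $m\to\infty$. By dominated convergence, $k\star(Re^{-\varepsilon y})$ has at most $\deg P$ sign changes on $I$. QED

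**Proposition 3.** *A symmetric light-tailed kernel corrects to every order if and only if it is a centered Gaussian density.*

**Proof:** Sufficiency follows from (D) and Proposition 1. Conversely, let $K$ correct to every order. Since $M$ is even, Proposition 2 shows that $M$ has no zeros and that $K$ does not have compact support. In particular $M>0$ on $\mathbb R$. By (2.1) and (A), $C(K,0,0)$ holds on $[0,\infty)$. By Lemma 2, so does $C(K,0,t)$ for every $t\ge0$.

Let $T_s(x,t)$ be the Wronskian of the functions $K\star(y^ke^{-ty}/k!)$, $0\le k<s$. It equals $M(t)^se^{-stx}$ times the determinant (2.1) for the kernel $K(w)e^{tw}/M(t)$. It is therefore positive for large $x$, uniformly for bounded $t$. Applying (B) and letting the points coalesce gives $T_s(x,t)\ge0$ for all $x,t\ge0$ and all $s$.

Now (2.3) with $\Phi=\Psi$ gives $\partial_x\partial_t\log T_s\le0$ wherever $T_s>0$ in this quadrant. Consequently, for $0\le x<x'$,

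$$\frac{T_s(x,t)}{T_s(x,0)}\ge\frac{T_s(x',t)}{T_s(x',0)}\tag{2.10}$$

provided $T_s>0$ on $[x,x']\times[0,t)$.

This proviso always holds. Given $t_1$, take any $X$ large enough that $T_s(X,t)>0$ for $t\le t_1$. If $T_s$ had a zero in $[0,X]\times[0,t_1]$, then (2.10) with $x'=X$ would fail at a zero with least $t$.

Next let $G_t=K\star(t^sy^{s-1}e^{-ty}/(s-1)!)$. Then
$$K\star(y^ke^{-ty}/k!)=t^{-s}(D+t)^{s-1-k}G_t,$$
so $t^{s^2}T_s(x,t)=\tau_s[G_t](x)$. As $t\to\infty$, $G_t\to K$ with all derivatives. By (2.10), the ratio $\tau_s[K](x)/T_s(x,0)$ is nonnegative and nonincreasing on $[0,\infty)$.

Suppose some $\tau_s[K]$ vanishes at a point $x_0\ge0$, and take the least such $s$. Then $\tau_s[K]=0$ and $\tau_{s-1}[K]>0$ on all of $[x_0,\infty)$. Hence $K,\dots,K^{(s-1)}$ are linearly dependent there. A light-tailed exponential polynomial is zero, so by symmetry $K$ has compact support, which was excluded.

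Each $\tau_s[K]$ is even, so none has a real zero. By Lemma 1, $K$ is PF. Since $M$ is entire, all the $a_i$ in (D) vanish. QED

Translating $K$ translates $T_s$, by (2.1). So condition (b) below says that every translate of $K$ corrects to every order.

**Proposition 4.** *For a symmetric kernel $K$, the following are equivalent.*

*(a) $K$ is PF.*

*(b) $Q_s(q)$ is nonsingular for all $s\ge1$ and all real $q$.*

*(c) For every real polynomial $P\neq0$, $K\star P$ has at most $\deg P$ sign changes on $\mathbb R$.*

**Proof:** Proposition 1 gives (a)$\Rightarrow$(b), and (A) gives (b)$\Rightarrow$(c). Assume (c). We remove the poles of $M$ one at a time, a device used for totally positive sequences by Aissen, Schoenberg and Whitney (1952). Between the poles we apply Lemma 2.

*Step 1: removing poles.* Put $Jh(x)=\int_x^\infty h$, $K_0=K$ and $\lambda_0=0$. We construct $0<\lambda_1\le\lambda_2\le\cdots$ and kernels $K_d=(1+D/\lambda_d)K_{d-1}$ such that, for all $n\ge1$,

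$$\text{each combination of }J^{d+1}K_d,\dots,J^{d+n}K_d\text{ has at most }n-1\text{ sign changes.}\tag{2.11}$$

The construction stops if $\lambda_{d+1}=\infty$. For $d=0$, (2.11) is (c), because symmetry gives $J^{k+1}K(x)=u_k(-x)$.

Assume (2.11) for $d$ and write $H_k=J^{d+k}K_d$. As $x\to-\infty$, $H_k\sim|x|^{d+k-1}/(d+k-1)!$. Hence $H_1\ge0$. If $H_2$ has a zero, then $K_d$ vanishes on a right half-line and we put $\lambda_{d+1}=\infty$.

Otherwise consider $H_1/H_2=-(\log H_2)'$. It is nonnegative, tends to zero at $-\infty$, and by (2.11) crosses each level at most once. It is therefore nondecreasing. Let $\lambda_{d+1}\in(0,\infty]$ be its limit at $+\infty$.

In either case, (E) and Fubini's theorem give, for $0<t<\lambda_{d+1}$,

$$K_d(x)=O(e^{-tx})\ \text{ as }x\to\infty,\qquad M_d(t):=\int K_d(x)e^{tx}dx=t^{d+1}\!\int H_1(x)e^{tx}dx>0.\tag{2.12}$$

If $\lambda_{d+1}<\infty$, l'Hôpital's rule gives $H_k/H_{k+1}\to\lambda_{d+1}$ for all $k\ge1$. Thus

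$$J^{d+1+k}K_{d+1}=H_{k+1}-H_k/\lambda_{d+1}=o(H_2)\quad\text{as }x\to\infty.\tag{2.13}$$

Suppose a combination $h$ of these functions, $1\le k\le n$, had $n$ or more sign changes. For small $\varepsilon$, one of $h\pm\varepsilon H_2$ would keep $n$ of them and have another far to the right. But it is a combination of $H_1,\dots,H_{n+1}$, contrary to (2.11). This proves (2.11) for $d+1$. Taking $k=2$ in (2.13) also gives $\lambda_{d+2}\ge\lambda_{d+1}$.

*Step 2: the poles do not accumulate.* Suppose $\lambda_d\uparrow\Lambda<\infty$. Put $t=2\Lambda/3$ and fix $d_0$ with $\lambda_{d_0+1}>t$. By (2.12), $M_d(t)/t^{d+1}$ is the Laplace transform of a nonnegative function, so it is log-convex. Also $M_d(t)=M_{d_0}(t)\prod_{d_0<i\le d}(1-t/\lambda_i)$. Therefore

$$0\le(\log M_{d_0})''(t)-\sum_{d_0<i\le d}\frac1{(\lambda_i-t)^2}+\frac{d+1}{t^2}\le\text{const}-\frac{9d}{\Lambda^2}+\frac{9d}{4\Lambda^2}.$$

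This fails for large $d$. So every $t>0$ has a finite $d=d(t)$ with $\lambda_d\le t<\lambda_{d+1}$.

*Step 3: tilting past the poles.* We claim that $C(K_d,d,t)$ holds on $\mathbb R$ for finite $t\in[\lambda_d,\lambda_{d+1}]$. Condition (c) is $C(K_0,0,0)$. By (2.12), Lemma 2 carries the property across each interval. At $t=0$, the decay it requires on the left follows from symmetry.

To pass to the next interval, let $d\ge1$ and $\lambda=\lambda_d$. Integration by parts gives

$$K_d\star(y^de^{-\lambda y}P)=\lambda^{-1}K_{d-1}\star\big(y^{d-1}e^{-\lambda y}(d\cdot P+yP')\big).$$

Hence $C(K_{d-1},d-1,\lambda_d)$ implies $C(K_d,d,\lambda_d)$, and the claim follows.

*Step 4: counting the poles.* Let $g_{k,t}$ be the gamma density with shape $k$ and rate $t$, and let $d=d(t)$. By construction,

$$K=K_d*g_{1,\lambda_1}*\dots*g_{1,\lambda_d}.\tag{2.14}$$

Step 3 with $P=1$ shows that $K_d*g_{d+1,t}$ is a probability density. Its variance is nonnegative, and variances add under convolution of signed densities. Thus

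$$\sum_{i=1}^d(\lambda_i^{-2}-t^{-2})\le\int w^2K(w)\,dw+t^{-2}.$$

Letting $t\to\infty$ gives $\sum_{i\ge1}\lambda_i^{-2}<\infty$. It follows that
$$d(t)/t^2\le\sum_{i\ge1}\min(\lambda_i^{-2},t^{-2})\to0.$$

*Step 5: the limit.* Let $p$ be a real polynomial of degree $n$. Then $p(D)K_d*g_{d+n+1,t}=K_d\star(y^de^{-ty}P)$ with $\deg P\le n$, so it has at most $n$ sign changes. By (2.14) and (C), the same holds for $p(D)K*g_{d+n+1,t}$.

This gamma density has variance $(d+n+1)/t^2\to0$. Centering it and letting $t\to\infty$ shows that $p(D)K$ has at most $n$ sign changes.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. By (C), $p(D)(K*\varphi_\sigma)$ has no real zero of multiplicity greater than $\deg p$. As $p$ is arbitrary, no $\tau_k[K*\varphi_\sigma]$ has a real zero. By Lemma 1, $K*\varphi_\sigma$ is PF. Letting $\sigma\to0$ gives (a). QED

**Remarks:**

1. For a PF kernel, (2.4) identifies $\det Q_s$ as the distribution function of the largest eigenvalue of an $s\times s$ Pólya ensemble. The Gaussian case is the determinantal formula for the Gaussian unitary ensemble in Warren (2007). By Proposition 4, for a symmetric kernel, positivity of these functions of one variable in every dimension already forces all the joint densities to be nonnegative.

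2. Symmetry cannot be dropped from Proposition 4. For $\alpha>0$ and $x>0$,
$$(g_{\alpha,1}\star P)(x)=e^{-x}\sum_{m\ge0}\frac{\tilde P(m)\,x^{m+\alpha}}{\Gamma(m+\alpha+1)},$$
where $e^yP(y)=\sum\tilde P(m)y^m/m!$. Here $\tilde P$ is a polynomial of the same degree as $P$. By Descartes' rule and (C), the kernel $g_{\alpha,1}*\varphi_1$ satisfies (b) and (c). For noninteger $\alpha$ it is not PF, since $1/M=(1-z)^\alpha e^{-z^2/2}$ is not entire.

3. The obstruction concerns the use of one kernel at all orders. Any finite range of orders can be handled with compact support. Indeed, for normalized smooth truncations of the Gaussian, $Q_s$ converges uniformly in $q$ to the Gaussian matrix as the truncation point grows.

## 3. Examples

The first $s-1$ derivatives of the Gaussian kernel, together with the kernel itself, span its multiples by polynomials of degree less than $s$. In this case (1.1) is the polynomial correction in the style of Gasser and Müller. So a symmetric light-tailed kernel supports the derivative method at every order only when the two methods coincide.

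The fourth order kernel $\frac12(3-w^2)\varphi_1(w)$ of Wand and Schucany (1990) has $M(z)=(1-z^2/2)e^{z^2/2}$, which vanishes at $-\sqrt2$. By Proposition 2 it fails at infinitely many orders, and the singular points include some arbitrarily many window widths from the boundary.

Exponential tails do provide alternatives. The logistic kernel has $M(z)=\pi z/\sin\pi z$, and the kernel $\pi^{-1}\mathrm{sech}\,w$ has $M(z)=1/\cos(\pi z/2)$. Both have the form in (D), so Proposition 1 applies at every order.

Singularities also occur at low order. The simulations of Bearse and Rilstone use $\frac{15}{32}(3-10w^2+7w^4)$ on $[-1,1]$. This is not smooth at the endpoints, so we treat it directly, taking derivatives inside $(-1,1)$. With its first three derivatives it spans the null space of the linear functional on quartics that sends $1,w,w^2,w^3,w^4$ to $1,0,\frac5{21},0,-\frac{13}{147}$.

Hence $Q_4(q)$ is singular exactly when this functional annihilates the Legendre quartic on $[-1,q]$. With $c=(q-1)/2$ and $h=(q+1)/2$, the condition is

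$$35c^4+50c^2-\tfrac{65}{21}-30h^2\big(c^2+\tfrac5{21}\big)+3h^4=0.\tag{3.1}$$

The left side equals $341/42$ at $q=0$ and $-152/21$ at $q=1$. So their estimator $\tilde f_4$ is undefined at a point inside the boundary region. Numerically there is a root at $q\approx0.278$, close to their mesh point $0.28$. This plausibly explains why their Table 2 reports an average variance for $\tilde f_4$ more than four times that of $\tilde f_5$.

## 4. Conclusion

Among smooth symmetric kernels with light tails, only the Gaussian permits derivative-based boundary correction of every order. Among all smooth, rapidly decreasing symmetric kernels, the Pólya frequency functions are exactly those that permit it however the kernel is centered.

One case is not settled here. For a symmetric kernel that is not light-tailed, our converse uses invertibility at every real $q$. We do not know whether invertibility at $q\ge0$ alone forces such a kernel to be a Pólya frequency function.
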